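# Sharp Denoising Guarantees for Learning from Weak Labeler Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study classifiers that satisfy given bounds on their disagreement with each of several weak labelers. Agrawal et al. (2025) bound the error of such a classifier when the labelers are constant and carry distinct labels. We first replace their bound by the exact worst-case error, for arbitrary labelers. We then compare this error with the Bayes error $R$ of a generative label model. For two classes and two standard families of models, every classifier that satisfies the exact accuracy constraints has error at most $eR$, however many labelers there are. The constant $e$ is optimal. For $K$ classes, the optimal factor has order $\log K/\log\log K$. The guarantees extend to arbitrarily dependent labelers and to conservative accuracy bounds through explicit additional terms. In the same binary models, we also show that the minimax error of Balsubramani and Freund is at most $1.5088\ldots$ times $R$, and that this constant is optimal.

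## 1 Introduction

Programmatic weak supervision replaces hand-labeled data with weak labelers: rules that give a noisy label on some inputs and abstain on the rest. The hope is that many such rules together are much more accurate than any one of them.

Generative approaches posit a joint law for the votes and the true label, usually with conditional independence, and predict with its Bayes rule (Dawid & Skene, 1979; Ratner et al., 2016). When the model is correct, no function of the votes does better. Constraint-based approaches assume only a bound on the error of each labeler (Balsubramani & Freund, 2015a;b; Arachie & Huang, 2021; Mazzetto et al., 2021). In particular, Agrawal et al. (2025) train the simplest classifier that respects these bounds.

The main denoising result of Agrawal et al., their Theorem 4.5, applies to every classifier that satisfies the constraints. It shows that conflicts between labelers improve on the triangle inequality. However, it requires constant labelers with distinct labels, and it weighs all of them equally. Labelers with the same label must first be merged, which discards the evidence in their agreement. The resulting bound can tend to one while the Bayes error tends to zero. This leaves open how much the constraints denoise, and how much is lost by giving up the generative model.

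Our first contribution is the exact form of that theorem, for arbitrary labelers (Section 3.1). The earlier bound is one member of a family of weighted bounds, and the best member is attained. This step uses standard linear programming duality.

Our second and main contribution is a comparison with generative models (Section 3.2). Suppose there are two classes, the accuracy bounds are exact, and the votes follow a symmetric independent model in which the labelers are either constant or cover at most half of the space. Then the *worst* feasible classifier is within a factor $e$ of the *best* function of the votes. The proof rests on the positivity of a characteristic function, and needs no asymptotics and no bound on the log-odds of the labelers. The full theorem covers any number of classes, arbitrary dependence and conservative bounds.

Our third contribution is a set of matching lower bounds (Section 3.3). Appendix A discusses related work and the origin of our tools.

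## 2 Weak labeler constraints and label models

**Setup:** The input $X$ has a nonatomic distribution, and the target is $Y=f^*(X)\in[K]$ with $K\ge2$. Each weak labeler $g_j:\mathcal X\to[K]\cup\{\emptyset\}$, $j\in[m]$, has a coverage set $S_j=\{g_j\ne\emptyset\}$ of positive probability. Let $S=\bigcup_jS_j$ and $G=(g_1(X),\dots,g_m(X))$, and let $P$ be the law of $(G,Y)$. We write $\mathrm{err}(f)=\Pr(f(X)\ne Y)$ and $\mathrm{err}_S(f)=\Pr(f(X)\ne Y\mid S)$.

**Accuracy bounds and their slack:** Labeler $j$ has error $\rho_j=\Pr(g_j(X)\ne Y\mid S_j)$, and we are given a bound $\eta_j\ge\rho_j$. The feasible classifiers and their worst error are
$$\mathcal H=\{f:\Pr(f(X)\ne g_j(X)\mid S_j)\le\eta_j\ \ \forall j\},\qquad \mathcal E=\sup_{f\in\mathcal H}\mathrm{err}(f).$$
A bound on $\mathcal E$ holds for every hypothesis class and regularizer used to select $f\in\mathcal H$. In terms of the slack $s_j=(\eta_j-\rho_j)\Pr(S_j)$, the constraints read
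$$\Pr(g_j(X)=Y)-\Pr(g_j(X)=f(X))\le s_j.\tag{1}$$

**Label models:** For $w\in\mathbb R^m_+$ and a vote vector $v$, define the weighted vote and its margin by
$$V_w(v,y)=\sum_jw_j1[v_j=y],\qquad M_w=V_w(G,Y)-\max_{y\ne Y}V_w(G,y).$$
A law $Q$ for $(G,Y)$ is *log-linear with weights $w\in\mathbb R_+^m$* if $Q(v,y)=\mu(v)e^{V_w(v,y)}$ for some $\mu\ge0$. Since $\mu$ is free, the votes can have any joint distribution. The Bayes error of $Q$ is
$$R(Q)=1-\sum_v\max_yQ(v,y)>0.$$
We use two special families. In both, $Y$ is uniform and the labelers are independent given $Y$.

- **Rule models** consist of constant labelers $g_{k,y}$, for $k\in[n]$ and $y\in[K]$. Labeler $g_{k,y}$ outputs $y$ with probability $\alpha_k$ if $Y=y$ and with probability $\beta_k$ if $Y\ne y$. Otherwise it abstains. Here $0<\beta_k\le\alpha_k<1$, and its weight is $w_k=\ln\frac{\alpha_k(1-\beta_k)}{\beta_k(1-\alpha_k)}$.
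- **One-coin models** let labeler $j$ abstain with probability $\kappa_j$, output $Y$ with probability $p_j$, and output each wrong label with probability $q_j$. Here $0<q_j\le p_j$ and $w_j=\ln(p_j/q_j)$. For $K=2$ this is the independent model of Ratner et al. (2016).

These models are benchmarks. The learner does not use them.

## 3 Theoretical analysis of the constraints

We first compute the worst-case error, then compare it with the Bayes error, and finally show that the comparison is tight. Proofs are in Appendices B–D.

### 3.1 Exact error guarantee on the coverage union

Let $B_\sigma$ be the region covered by exactly the labelers in $\sigma\subseteq[m]$. For constant labelers with distinct labels, Agrawal et al. (2025, Theorem 4.5) prove that every $f\in\mathcal H$ satisfies
$$\Pr(S)\,\mathrm{err}_S(f)\le\sum_j(\eta_j+\rho_j)\Pr(S_j)-\sum_{|\sigma|\ge2}(2|\sigma|-3)\Pr(B_\sigma).\tag{2}$$
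To sharpen this, let $c_a(v,y)=\sum_ja_j1[v_j\notin\{y,\emptyset\}]$ be the weight of the votes against $y$, and put
$$\Gamma(a,b)=\sum_j(a_j\eta_j+b_j\rho_j)\Pr(S_j)-\mathbb E\Big[1_S\min_{y,z}\big\{c_a(G,y)+c_b(G,z)-1[y\ne z]\big\}\Big].$$

**Theorem 3.1.** *For arbitrary weak labelers and every $f\in\mathcal H$,*
$$\Pr(S)\,\mathrm{err}_S(f)\le\Gamma^*:=\min_{a\in\mathbb R_+^m,\ b\in\mathbb R^m}\Gamma(a,b).$$
*Equality holds for some $f\in\mathcal H$ and some target against which the labelers have the same errors $\rho_j$.*

Thus $\Gamma^*$ is the best possible bound in terms of $\eta$, $\rho$ and the law of the votes, which are the quantities used in (2).

To recover (2), take $a=b=\mathbf 1$. Suppose $N$ labelers vote and the two largest class counts are $N_1\ge N_2$. The inner minimum is then $2(N-N_1)-1[N_1=N_2]$. For distinct constant labels, this equals $0$ when $N=1$ and $2N-3$ when $N\ge2$.

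The weights matter even in the setting of (2). Take $K=2$ and two opposite constant labelers. Let $S_1\setminus S_2$, $S_1\cap S_2$ and $S_2\setminus S_1$ have masses $0.1$, $0.4$ and $0.5$, and let $\eta=\rho=(0,4/9)$. Then (2) gives $0.4$, whereas $a=b=(2,1)$ gives $0$.

### 3.2 Error guarantee on the entire input space

For a fixed target, the worst error is a regularized multiclass hinge risk.

**Lemma 3.2.** *For arbitrary weak labelers,*
$$\mathcal E=\min_{w\in\mathbb R_+^m}\big\{\mathbb E_P(1-M_w)_++w\cdot s\big\},\qquad\text{and}\qquad\Gamma^*\le2\mathcal E.$$

A hinge risk can be far larger than the corresponding classification error, because it charges for near ties and for confident mistakes. Our main theorem controls both. Write $\Lambda(x)=\ln x/\ln\ln x$, which is increasing for $x\ge16$.

**Theorem 3.3.** *Let the weak labelers be arbitrary. Let $Q$ be any log-linear model with weights $w$, and put $R=R(Q)$ and $\Delta=D_{\mathrm{KL}}(P\|Q)$.*

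*(a) If $Q$ is a rule model, or a one-coin model with all $\kappa_j\ge1/2$, then*
$$\mathcal E\le\Big(\sqrt{eKR/2}+\sqrt\Delta\Big)^2+\tfrac12\,w\cdot s.\tag{3}$$

*(b) We have*
$$\mathcal E\le\Lambda(A)\,(14R+4\Delta)+w\cdot s\tag{4}$$
*for each of the following choices of $A$:*

1. *$A=8K/R$, for every $Q$;*
2. *$A=8K$, for the models in (a);*
3. *$A=3K(2/\kappa)^{10}$, for one-coin models with all $\kappa_j\ge\kappa$, where $0<\kappa\le1/2$.*

For $K=2$, a correct model and exact bounds, (3) says that
$$\mathrm{err}(f)\le e\,R\qquad\text{for every }f\in\mathcal H.$$
If the model is wrong, the guarantee degrades with $\Delta$, and it holds for all $Q$ at once. Low coverage is common in practice: on the benchmarks of Agrawal et al. (2025, Table 2), the mean coverage is between $0.01$ and $0.24$.

To compare with (2), consider a rule model with $n$ rules per class, fixed $\alpha_k=\alpha>\beta=\beta_k$, and exact bounds. Then $R$, and hence $\mathcal E$, decays exponentially in $n$. To apply (2) we must merge the rules of each class. Each merged labeler has coverage tending to $1$ and error tending to $1-1/K$. The right side of (2) is therefore at least $2(K-1)-(2K-3)-o(1)=1-o(1)$.

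The upper bounds also hold for stochastic labels and randomized classifiers, since the randomness can be made part of $X$. They therefore apply to labels sampled from a soft predictor that satisfies the constraints in expectation. The arg max of that predictor has at most twice the error, because wherever it errs the true label has predicted probability at most $1/2$.

The term $w\cdot s$ can grow with $m$. For binary one-coin models we can remove this dependence.

**Corollary 3.4.** *Let $K=2$, and let $P$ be a one-coin model with all $\kappa_j\ge1/2$. If $\eta_j\le\rho_j+\epsilon(1-2\rho_j)$ for all $j$, where $0<\epsilon\le1/9$, then*
$$\mathcal E\le eR(P)+8\epsilon\ln^2(1/\epsilon).$$

No bound below $\epsilon$ is possible here. Flipping a random $\epsilon$ fraction of the labels gives disagreement exactly $\rho_j+\epsilon(1-2\rho_j)$ with labeler $j$.

We also obtain a guarantee for the aggregator of Balsubramani & Freund (2015a;b). The population value of their game is
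$$\mathcal E_{\mathrm{mm}}=\inf_h\sup_{f\in\mathcal H}\Pr(h(G)\ne f(X)),$$
where $h$ ranges over randomized functions of the votes. Let $\gamma=\min_{t>0}\cosh(t)/t=1.5088\ldots$

**Corollary 3.5.** *Let $K=2$ and $s=0$, and let $P$ be one of the models in Theorem 3.3(a). Then $\mathcal E_{\mathrm{mm}}\le\gamma R(P)$ and $\Gamma^*\le2\gamma R(P)$.*

In these models, the guarantee available without assuming independence is within 51% of the error achievable by assuming it.

### 3.3 Optimality of the guarantees

The factors above are needed even when the model is correct and the bounds are exact.

**Theorem 3.6.** *Let $s=0$ and $R=R(P)$. There is a universal $c>0$ such that the following hold.*

1. *For $K=2$, the supremum of $\mathcal E/R$ is $e$ and the supremum of $\mathcal E_{\mathrm{mm}}/R$ is $\gamma$. This is true both over rule models $P$ and over one-coin models $P$ with all $\kappa_j\ge1/2$.*
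2. *For every sufficiently large $K$, some rule model has $\mathcal E\ge c\,\Lambda(K)R$.*
3. *For $K=2$ and every sufficiently small $\kappa>0$, some one-coin model with $\min_j\kappa_j=\kappa$ has $R\le\kappa$ and $\mathcal E\ge c\,\Lambda(1/R)R\ge c\,\Lambda(1/\kappa)R$.*

Hence (4) has the right order in $K$ and, for two classes, in each of $R$ and $\kappa$. The last item also shows that conditional independence alone does not give a constant factor.

## 4 Conclusion

We determined the worst error permitted by weak labeler constraints and showed that it is within sharp factors of the Bayes error of a generative model. Our results concern population constraints, and the constant factor is relative to models that treat the classes symmetrically. Natural next steps are to find the sharp factors for asymmetric models and to quantify the further gain from a restricted hypothesis class.

## A Additional related work

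### A.1 Adversarial weak supervision

Balsubramani & Freund (2015a;b) solve the binary minimax game, and we use their clipped vote in Corollary 3.5. Tight dual bounds under linear constraints also appear in Mazuelas et al. (2020) and Álvarez et al. (2025). Theorem 3.1 and Lemma 3.2 apply the same duality.

The closest comparison with generative models is by An & Dasgupta (2024). They show that the maximum entropy feasible labeling converges, in KL divergence, to the best log-linear approximation of the truth. Theorem 3.3 concerns classification error and covers every feasible classifier. Bounding the hinge by the log loss and using Fano's inequality would give a factor of order $\ln(K/R)$ for a correct model. Theorem 3.3 improves this factor in general, and removes its dependence on $R$ for the models in part (a).

### A.2 Aggregating independent labelers

Berend & Kontorovich (2015), Gao et al. (2016) and Kontorovich & Avital (2025) estimate the Bayes error itself. For binary one-coin labelers that never abstain, the upper and lower bounds in the last work differ by a factor $\exp(\|w\|_2/2)$, so they do not yield a constant-factor comparison. We borrow from this literature the change of measure to the geometric mean of two class-conditional laws.

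### A.3 Convex bounds on tail probabilities

For $K=2$ and $s=0$, the quantity $\mathcal E$ is a one-sided form of zonoid depth (Koshevoy & Mosler, 1997). Its link with the hinge loss appears in work on buffered probability (Norton et al., 2017). For log-concave laws, a factor $e$ between such quantities and tail probabilities is classical, in the spirit of Grünbaum (1960). Our margins are discrete sums with arbitrary weights and need not be log-concave.

We instead combine a Fourier formula for positive parts (cf. Pinelis, 2011) with the nonnegativity of characteristic functions of lazy sums, as used by Kahn et al. (1995). The smoothing argument in Lemma C.3 follows Esseen (1968).

## B Proofs of the exact error formulas

Since $X$ is nonatomic and $(G,Y)$ takes finitely many values, we can split each level set of $(G,Y)$ in any prescribed proportions. Hence every conditional law of one or two labels given $(G,Y)$ is realized by deterministic classifiers.

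*Proof of Theorem 3.1.* Consider the finite linear program over conditional laws $\pi(y,z\mid v)$ that maximizes $\Pr(y\ne z,\ S)$ subject to
$$\Pr(G_j\notin\{y,\emptyset\})\le\eta_j\Pr(S_j),\qquad\Pr(G_j\notin\{z,\emptyset\})=\rho_j\Pr(S_j)\qquad(j\in[m]).$$
Every pair $(f,f^*)$ with $f\in\mathcal H$ gives a feasible point, and $f^*\in\mathcal H$. Conversely, every feasible point is realized by some $f\in\mathcal H$ and some target with labeler errors $\rho_j$.

Attach multipliers $a\ge0$ and $b\in\mathbb R^m$ to the two groups of constraints. Maximizing the Lagrangian separately for each $v$ gives $\Gamma(a,b)$. The program is feasible and bounded, so by strong duality both optima are attained and equal. □

*Proof of Lemma 3.2.* Maximize $\Pr(y\ne Y)$ over conditional laws of $y$ given $(G,Y)$, subject to (1). This feasible linear program has value $\mathcal E$. With multipliers $w\ge0$, its maximized Lagrangian is
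$$w\cdot s+\mathbb E\max_y\{1[y\ne Y]+V_w(G,y)-V_w(G,Y)\}=w\cdot s+\mathbb E(1-M_w)_+.$$
Strong duality gives the formula. The two classifiers attaining $\Gamma^*$ both lie in $\mathcal H$, so the triangle inequality through $f^*$ gives $\Gamma^*\le2\mathcal E$. □

## C Proofs of the comparison with the Bayes error

Fix a log-linear $Q$ and write $V=V_w$ and $M=M_w$. For $y\ne z$, define the finite measure
$$\nu_{yz}=\sum_v\sqrt{Q(v,y)Q(v,z)}\;\delta_{x(v)},\qquad x(v)=\tfrac12\big(V(v,y)-V(v,z)\big),$$
and its transform $\hat\nu_{yz}(\xi)=\int e^{i\xi x}d\nu_{yz}$. Log-linearity gives
$$Q(v,y)=e^{x(v)}\sqrt{Q(v,y)Q(v,z)},\qquad r_{yz}:=\int e^{-|x|}d\nu_{yz}=\sum_v\min\{Q(v,y),Q(v,z)\}.\tag{5}$$
Summing over ordered pairs, we have
$$\sum_{y\ne z}r_{yz}\le KR.\tag{6}$$
To see this, fix $v$ and sort the values $Q(v,\cdot)$ as $u_1\ge\dots\ge u_K$. Their contribution to the left side is $2\sum_{k\ge2}(k-1)u_k$. By Chebyshev's sum inequality this is at most $K\sum_{k\ge2}u_k$, their contribution to the right side.

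We also use the Donsker–Varadhan inequality. For any real function $h$ of $(G,Y)$ and any $\lambda>0$,
$$\lambda\,\mathbb E_Ph\le\Delta+\ln\mathbb E_Qe^{\lambda h}\le\Delta+\mathbb E_Qe^{\lambda h}-1.\tag{7}$$

### C.1 The constant $e$

**Lemma C.1.** *If $\nu$ is a finite measure on $\mathbb R$ with $\hat\nu\ge0$, then for every real $t$,*
$$\int e^x(t-x)_+\,d\nu\le\frac{e^t}2\int e^{-|x|}\,d\nu.$$

*Proof.* Direct integration gives
$$\int e^x(t-x)_+e^{-i\xi x}dx=\frac{e^{(1-i\xi)t}}{(1-i\xi)^2},\qquad\int e^{-|x|}e^{-i\xi x}dx=\frac2{1+\xi^2}.$$
Both functions are continuous and integrable, and their transforms are integrable. Fourier inversion, Fubini's theorem and $\hat\nu\ge0$ therefore give
$$\int e^x(t-x)_+d\nu=\frac1{2\pi}\int\frac{e^{(1-i\xi)t}}{(1-i\xi)^2}\hat\nu(\xi)\,d\xi\le\frac{e^t}{2\pi}\int\frac{\hat\nu(\xi)}{1+\xi^2}\,d\xi=\frac{e^t}2\int e^{-|x|}d\nu.\qquad\square$$

**Lemma C.2.** *For the models in Theorem 3.3(a) and every real $t$,*
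$$\mathbb E_Q(t-M/2)_+\le\tfrac K2\,e^tR.$$

*Proof.* For a rule model, independence gives
$$\hat\nu_{yz}(\xi)=\frac1K\prod_k\Big|\sqrt{(1-\alpha_k)(1-\beta_k)}+\sqrt{\alpha_k\beta_k}\,e^{i\xi w_k/2}\Big|^2\ge0.$$
For a one-coin model, it gives
$$\hat\nu_{yz}(\xi)=\frac1K\prod_j\Big(\kappa_j+(K-2)q_j+2\sqrt{p_jq_j}\cos(\xi w_j/2)\Big).\tag{8}$$
Since $2\sqrt{p_jq_j}\le p_j+q_j\le1-\kappa_j$, every factor is nonnegative when $\kappa_j\ge1/2$.

Bound the maximum over wrong labels by a sum. Then (5), Lemma C.1 and (6) give
$$\mathbb E_Q(t-M/2)_+\le\sum_{y\ne z}\int e^x(t-x)_+d\nu_{yz}\le\frac{e^t}2\sum_{y\ne z}r_{yz}\le\frac K2e^tR.\qquad\square$$

*Proof of Theorem 3.3(a).* Let $h=(1-M/2)_+$ and $C=eKR/2$. By Lemma C.2, $\mathbb E_Q(h-u)_+\le Ce^{-u}$ for all $u\ge0$. For $0<\lambda<1$, Taylor's formula
$$e^{\lambda h}=1+\lambda h+\lambda^2\int_0^\infty e^{\lambda u}(h-u)_+\,du$$
yields $\mathbb E_Qe^{\lambda h}-1\le C\lambda/(1-\lambda)$. By (7),
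$$\mathbb E_Ph\le\inf_{0<\lambda<1}\Big(\frac\Delta\lambda+\frac C{1-\lambda}\Big)=(\sqrt C+\sqrt\Delta)^2.$$
Now apply Lemma 3.2 with weights $w/2$. □

### C.2 Many classes and general models

**Lemma C.3.** *In each case of Theorem 3.3(b), $Q(M\le-u)\le ARe^{-u/2}$ for all $u>0$.*

*Proof. Case 1.* Log-linearity gives $\mathbb E_Qe^{-M}\le\mathbb E_Q\sum_ye^{V(G,y)-V(G,Y)}=K$. Markov's inequality bounds the probability by $Ke^{-u}$.

*Case 2.* We have $1[M\le-u]\le(1-u/2-M/2)_+$. Lemma C.2 bounds the probability by $(eK/2)Re^{-u/2}$.

*Case 3.* Let $L=\ln(2/\kappa)\ge\ln4$ and $\nu=\nu_{yz}$. If $w_j\ge2L$, then $2\sqrt{p_jq_j}=2p_je^{-w_j/2}\le\kappa$, so the $j$th factor of (8) is nonnegative everywhere. If $w_j<2L$, its cosine is nonnegative for $|\xi|\le1/L$. Hence $\hat\nu\ge0$ on $[-1/L,1/L]$.

Consider the Fejér kernel
$$F(x)=\Big(\frac{\sin(x/2)}{x/2}\Big)^2=\int_{-1}^1(1-|\xi|)e^{i\xi x}d\xi.$$
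It satisfies $0\le F(x)\le\min(1,4/x^2)$, and $F\ge0.9$ on $[-1,1]$. The integral formula and the sign of $\hat\nu$ show that $\int F((x-a)/L)\,d\nu$ is largest at $a=0$. Put $\omega=\sup_a\nu([a-L,a+L])$. Covering $\{|x|>10L\}$ by intervals of length $2L$, we obtain
$$0.9\,\omega\le\int F(x/L)\,d\nu\le\nu([-10L,10L])+2\omega\sum_{k\ge5}k^{-2}\le e^{10L}r_{yz}+\omega/2.$$
Thus $\omega\le2.5\,e^{10L}r_{yz}$, and
$$\int_{x\le-u/2}e^x\,d\nu\le\frac{\omega e^{-u/2}}{1-e^{-2L}}\le3(2/\kappa)^{10}r_{yz}e^{-u/2}.$$
By (5) and a union bound, $Q(M\le-u)$ is at most the sum of the left side over $y\ne z$. Inequality (6) completes the proof. □

*Proof of Theorem 3.3(b).* In all cases $A\ge16$. Set $T=\ln A$, $t=\ln T\ge1$ and $\lambda=1/(4T)$. Let $\hat y(v)$ be a Bayes label for $Q$, that is, a maximizer of $V(v,\cdot)$.

First let $u\ge0$. If $Y=\hat y(v)$ and $M\le u$, then some $z\ne\hat y(v)$ has $Q(v,\hat y(v))\le e^uQ(v,z)$. Summing over $v$ and adding the event $Y\ne\hat y(G)$ gives
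$$Q(M\le u)\le(1+e^u)R.$$
Next, $M<0$ implies $Y\ne\hat y(G)$. Combining this with Lemma C.3 and $\min(1,x)\le x^{1/T}$ gives, for $u>0$,
$$Q(M\le-u)\le R\min(1,e^{T-u/2})\le eR\,e^{-u/(2T)}.$$
For $h=(t-M)_+$, these two estimates yield
$$\frac{\mathbb E_Qe^{\lambda h}-1}\lambda=\int_{-\infty}^te^{\lambda(t-u)}Q(M\le u)\,du\le e^{\lambda t}R\,(t+T+4eT)\le14\,TR.$$
The last step uses $t\le T/e$. By (7), $\mathbb E_Ph\le T(14R+4\Delta)$. Lemma 3.2 with weights $w/t$ gives $\mathcal E\le(\mathbb E_Ph+w\cdot s)/t$, which implies (4). □

### C.3 Conservative bounds and the minimax error

*Proof of Corollary 3.4.* Fix $f\in\mathcal H$. Let $Z_j$ be $1$, $0$ or $-1$ according to whether $g_j$ is right, abstains or is wrong. By (1),
$$\mathbb E\big[Z_j1[f(X)\ne Y]\big]\le\epsilon\,\mathbb EZ_j=\epsilon(p_j-q_j).\tag{9}$$
Let $L=\ln(1/\epsilon)$ and $I_j=(\sqrt{p_j}-\sqrt{q_j})^2\le1$. We modify the labelers in two steps, both of which preserve (9).

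First, discard labelers one at a time until $\sum_jI_j\le L+1$. If any is discarded, the remaining sum exceeds $L$. By (5) and (8), the remaining Bayes error is then at most $\hat\nu_{12}(0)=\frac12\prod_j(1-I_j)\le\epsilon$. In either case it is at most $R(P)+\epsilon$.

Second, for each remaining labeler with $q_j<\epsilon p_j$, reverse its vote with probability $\epsilon$, using independent coins appended to $X$. This multiplies both sides of (9) by $1-2\epsilon$, preserves $\kappa_j$ and does not increase $I_j$. Afterwards all weights are at most $L$. Before the change, each affected labeler has $q_j\le p_j/9$, and hence $p_j+q_j\le2.5I_j$. So some vote changes with probability at most $2.5\epsilon(L+1)$, and the Bayes error rises by at most this amount.

In the resulting model, $\coth x\le1+1/x$ gives
$$w_j(p_j-q_j)=I_jw_j\coth(w_j/4)\le I_j(L+4)$$
when $w_j>0$, and the bound is trivial when $w_j=0$. Apply (3) to this model, with $\Delta=0$ and $s_j=\epsilon(p_j-q_j)$. Since $L\ge\ln9$,
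$$\mathrm{err}(f)\le e\big(R(P)+\epsilon+2.5\epsilon(L+1)\big)+\tfrac\epsilon2(L+1)(L+4)\le eR(P)+8\epsilon L^2.\qquad\square$$

*Proof of Corollary 3.5.* Fix $t>0$, and let $[x]$ denote $x$ clipped to $[-1,1]$. Let $h(v)$ output label 1 with probability
$$\tfrac12+\tfrac12\big[(V(v,1)-V(v,2))/(2t)\big].$$
Put $x=M/(2t)$. For $f\in\mathcal H$, (1) gives $\mathbb E\big(x\,1[f(X)\ne Y]\big)\le0$. Given $X$, the rule $h$ disagrees with $f$ with probability $(1-[x])/2$ if $f(X)=Y$, and $(1+[x])/2$ otherwise. Hence
$$\Pr(h\ne f)\le\mathbb E\max\Big\{\frac{1-[x]}2,\ \frac{1+[x]}2-x\Big\}=\mathbb E\,\frac{(1-x)_++(-1-x)_+}2\le\frac{\cosh t}t\,R(P).$$
The last step is Lemma C.2 at $t$ and at $-t$. Minimizing over $t$ bounds $\mathcal E_{\mathrm{mm}}$. By the triangle inequality, any two members of $\mathcal H$ disagree with probability at most $2\mathcal E_{\mathrm{mm}}$, so $\Gamma^*\le2\mathcal E_{\mathrm{mm}}$. □

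## D Proofs of the lower bounds

By Appendix B, we may describe a classifier in terms of $G$, $Y$ and auxiliary coins. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

**Pools of weak labelers:** Each construction uses a large pool of labelers with total strength $\theta>0$. Let $N_y$ be the number of pool votes for $y$.

- A *rule pool* has $n$ rules per class, with $\alpha_k=\frac12+\theta/\sqrt{2n}$ and $\beta_k=\frac12$. Put $U_y=(2N_y-n)/\sqrt{2n}$. Given $Y$, these converge to independent $\mathcal N(\theta1[y=Y],\frac12)$ variables as $n\to\infty$.
- A *one-coin pool*, for $K=2$, has $n$ labelers with $\kappa_j=\frac12$ and $p_j,q_j=\frac14\pm\theta/\sqrt{8n}$. Put $U_y=\sqrt{2/n}\,N_y$.

In both pools, $D=U_Y-U_z$ converges to $\mathcal N(\theta,1)$ for a wrong label $z$. Our classifiers treat the classes symmetrically and use the pool only through its counts. By (1), each pool constraint is therefore equivalent to
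$$\mathbb E[U_Y-U_{f(X)}]\le0.\tag{10}$$

Every expectation below involves a function of the differences $U_Y-U_z$ that is continuous almost everywhere and grows at most linearly. For fixed $\theta$ and $K$ these differences have bounded second moments, so the expectations converge as $n\to\infty$. We compute in the Gaussian limit and verify all constraints strictly. They then hold for all large finite $n$.

*Proof of Theorem 3.6(1).* The upper bounds are Theorem 3.3(a) and Corollary 3.5. For the lower bounds, use either pool alone. Majority vote is the Bayes rule, so in the limit $R=\Phi(-\theta)$. The density of $\theta D$ is $\theta^{-1}\varphi(\theta)e^{x-x^2/(2\theta^2)}$, and $\Phi(-\theta)\sim\varphi(\theta)/\theta$. Dominated convergence gives
$$\mathbb E\,\psi(\theta D)/R\longrightarrow\int\psi(x)e^x\,dx\qquad(\theta\to\infty)$$
whenever $\psi$ grows at most linearly and vanishes for large positive $x$.

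Fix $t<1$, and let $f$ be wrong exactly when $\theta D\le t$. Since $\int_{-\infty}^txe^xdx=(t-1)e^t<0$, constraint (10) holds strictly for large $\theta$. Also $\mathrm{err}(f)/R\to e^t$. Letting $t\uparrow1$ gives the constant $e$.

Next let $t_0>0$ solve $t_0\tanh t_0=1$, so that $\gamma=\sinh t_0$, and fix $0<t<t_0$. Let $f$ and $f'$ both be wrong when $\theta D<-t$, and both be right when $\theta D>t$. In between, a fair coin selects exactly one of them to be wrong. Both satisfy (10) strictly for large $\theta$, because
$$\int_{-\infty}^{-t}xe^xdx+\frac12\int_{-t}^txe^xdx=t\sinh t-\cosh t<0.$$
Therefore $\mathcal E_{\mathrm{mm}}/R\ge\Pr(f\ne f')/(2R)\to\sinh t$. Let $t\uparrow t_0$. □

The other two constructions add a strong labeler. The classifier follows that labeler when it is wrong, and overrules it about equally often when the pool is badly misled. This creates slack in (10), which is then spent on many near ties.

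For large $\theta$, put $C_\theta=\theta^2/(4\ln\theta)$ and define $\tau>0$ by
$$\Phi(\tau-\theta)=C_\theta\,\Phi(-\theta).$$
For $u\ge0$, we have $\Phi(u-\theta)=\int_\theta^\infty\varphi(x)e^{ux-u^2/2}dx\ge e^{u\theta-u^2/2}\Phi(-\theta)$. At $u=3\ln\theta/\theta$, the exponential factor exceeds $C_\theta$ for large $\theta$. Hence $\tau\le3\ln\theta/\theta$, that is,
$$\tau C_\theta\le3\theta/4.\tag{11}$$

*Proof of Theorem 3.6(2).* Let $4\theta$ be the expected maximum of $K-1$ independent $\mathcal N(0,\frac12)$ variables, so that $16\theta^2\sim\ln K$. Put $\epsilon=\Phi(-\theta)$, which is at most $1/3$ for large $K$. Take a rule pool of strength $\theta$, and add one strong rule per class with $\alpha_0=1-\epsilon$ and $\beta_0=1/K$.

Let $J$ be the set of wrong classes whose strong rule fires. The events $|J|=0$ and $|J|=1$ both have probability $\zeta=(1-1/K)^{K-1}\ge1/e$. Let $f=Y$ except in three disjoint cases.

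- If the strong rule of $Y$ abstains and $J=\{z\}$, output $z$.
- If it fires and $J=\emptyset$, then with probability $\epsilon$ output the wrong class with the largest $U_z$, breaking ties uniformly.
- If it fires, $J=\{z\}$ and $U_Y-U_z\le\tau$, output $z$.

Summed over the strong rules, the left side of (1) equals $-\epsilon\zeta+(1-\epsilon)\epsilon\zeta<0$. By symmetry each of these constraints holds. For the pool, (11) gives
$$\mathbb E[U_Y-U_{f(X)}]\le\epsilon\zeta\big(\theta-3\theta(1-\epsilon)+\tau C_\theta\big)<0.$$
So $f$ is feasible, and the third case alone gives it error at least $2C_\theta\epsilon/(3e)$.

Now consider the aggregator that picks the largest $U_y$ among the classes whose strong rule fires, and guesses if there is none. Its error is at most $\epsilon+\mathbb E|J|\,\Phi(-\theta)\le2\epsilon$. Hence $\mathcal E\ge C_\theta R/9$ for large $n$. Finally, $C_\theta$ has order $\Lambda(K)$. □

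*Proof of Theorem 3.6(3).* Put $\epsilon=\Phi(-4\theta)$ and $\kappa=\epsilon/\Phi(-\theta)$. As $\theta\to\infty$, $\kappa$ tends continuously to zero, so it takes every sufficiently small value. Take a one-coin pool of strength $\theta$. Add a labeler $g_0$ that is wrong with probability $\epsilon$, abstains with probability $\kappa$, and is right with probability $p_0=1-\epsilon-\kappa\ge2/3$.

Let $f$ be wrong exactly in the following cases.

- The labeler $g_0$ is wrong.
- It is right and $D\le-3\theta$.
- It abstains and $D\le\tau$.

For $g_0$, the left side of (1) equals $p_0\epsilon-\epsilon<0$. For the pool, (11) gives
$$\mathbb E\big(D\,1[f(X)\ne Y]\big)\le\epsilon\,(\theta-3\theta p_0+\tau C_\theta)<0.$$
So $f$ is feasible, and its error is at least $\kappa\,\Phi(\tau-\theta)=C_\theta\epsilon$.

Following $g_0$ when it votes, and the pool majority otherwise, gives error $\epsilon+\kappa\Phi(-\theta)=2\epsilon$. Every aggregator incurs error at least $\kappa\Phi(-\theta)=\epsilon$ on the event that $g_0$ abstains. For large $\theta$ and then large $n$, we therefore have
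$$\epsilon/2\le R\le3\epsilon\le\kappa\qquad\text{and}\qquad\mathcal E\ge C_\theta R/3.$$
Since $\ln(1/\epsilon)\sim8\theta^2$, the factor $C_\theta$ has order $\Lambda(1/R)$. Since $R\le\kappa$, we also have $\Lambda(1/R)\ge\Lambda(1/\kappa)$. □
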